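\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{How Little is Needed to Show that\\ Nice Latent Variable Models are Low Rank?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Udell and Townsend proved that an $m\times n$ matrix from a nice latent
variable model is entrywise close to a matrix of rank
$\mathcal O(\log(m+n)/\epsilon^2)$, with an explicit bound involving two
constants $C_u$ and $C_v$ of the model. Their proof, like its later
refinement by Budzinskiy, compresses a Taylor expansion with the
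Johnson--Lindenstrauss Lemma. We show that no compression is needed. A Taylor
polynomial, stopped as soon as its error bound reaches $\epsilon$, already has
rank at most $C_uC_v/\epsilon^2$, which is below their bound for all values of
the parameters. The proof uses only Taylor's theorem and the multinomial
theorem. One may also read their theorem with $C_u$ and $C_v$ replaced by the
squared norms that these constants estimate. The logarithm is then necessary,
and we give a short self-contained proof of that version too.
\end{abstract}

\section{Introduction}
A table of data is often modeled by entries $X_{ij}=f(\alpha_i,\beta_j)$,
where the hidden vectors $\alpha_i$ and $\beta_j$ describe the rows and the
columns. Udell and Townsend~\cite[Thm.~4.2]{UT} showed that smoothness of $f$
makes such a table compressible. If the model is nice
(Definition~\ref{def:nice}) and $0<\epsilon<1$, then $X\in\R^{m\times n}$
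agrees to within $\epsilon\|f\|$ in every entry with a matrix of rank at most
\begin{equation}\label{eq:UT}
r=\Bigg\lceil 8\log(m+n+1)
\left(1+\frac{2(C_u+C_v+1)}{\epsilon}\right)^2\Bigg\rceil ,
\end{equation}
where $C_u$ and $C_v$ are given by the two series in~\eqref{eq:constants}.

Their proof selects a Taylor degree by Stirling's formula, writes the Taylor
polynomial as an inner product of long vectors, and bounds the norms of these
vectors. It then projects them with the Johnson--Lindenstrauss
Lemma~\cite{JL}, passes from distances to inner products, and balances the
truncation error against the projection error.

We keep only the Taylor polynomial. Let $\delta_{K+1}$ be the usual error
bound for degree $K$, and stop at the first $K$ with
$\delta_{K+1}\le\epsilon$. The useful fact is that we could not stop earlier:
$\delta_K>\epsilon$. So if the polynomial has at most $d$ terms, its rank is
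less than $d\,\delta_K^2/\epsilon^2$. The numerator splits into two factors,
each bounded by \emph{one term} of the series for $C_u$ or $C_v$, and the size
of $K$ never has to be estimated. In short:
\begin{center}
\emph{``Stop the Taylor series in time, and there is nothing left to project.''}
\end{center}
Theorem~\ref{thm:main} makes this precise. It gives rank at most
$C_uC_v/\epsilon^2$ and so proves~\eqref{eq:UT} under the same hypotheses and
with the same constants.

The series for $C_u$ and $C_v$ are generous upper bounds for two squared
norms, and a reader may want~\eqref{eq:UT} with those squared norms in their
place. Theorem~\ref{thm:sharp} proves this stronger reading, again without the
Johnson--Lindenstrauss Lemma. It is not used in Theorem~\ref{thm:main}.

We write $\|v\|$ and $\|v\|_1$ for the Euclidean and $\ell_1$ norms of a
vector, $\|f\|$ for the supremum norm of a function, and $\log$ for the
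natural logarithm. For a multi-index $\mu\in\{0,1,2,\dots\}^N$ we set
$|\mu|=\sum_k\mu_k$, $\mu!=\prod_k\mu_k!$ and
$\beta^\mu=\prod_k\beta_k^{\mu_k}$.

\section{Background material}
The definitions in this section are those of~\cite{UT}. We use none of the
results of that paper.

\subsection{The $\epsilon$-rank}
For $X\in\R^{m\times n}$, the \emph{$\epsilon$-rank} $\rank_\epsilon(X)$ is
the least rank of a real matrix $Y$ with $|X_{ij}-Y_{ij}|\le\epsilon$ for all
$i$ and $j$.

\subsection{Nice latent variable models}
Let $B_R=\{x\in\R^N:\|x\|\le R\}$.

\begin{definition}\label{def:nice}
A \emph{nice latent variable model} with parameters $(N,R,C,M)$ consists of
two distributions on $B_R$ and a bounded function $f:B_R\times B_R\to\R$,
analytic in its second argument, whose partial derivatives in that argument
satisfy
\begin{equation}\label{eq:nice}
\|D^\mu f\|\le CM^{|\mu|}\|f\|\qquad\text{for every multi-index }\mu .
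\end{equation}
A matrix from the model has entries $X_{ij}=f(\alpha_i,\beta_j)$, with the
$\alpha_i$ drawn from the first distribution and the $\beta_j$ from the
second.
\end{definition}

Our proofs apply to arbitrary points $\alpha_i,\beta_j\in B_R$. The case $f=0$
is trivial, and rescaling $f$ changes neither~\eqref{eq:nice} nor
$\rank_{\epsilon\|f\|}(X)$. We therefore assume from now on that $\|f\|=1$.
Taking $\mu=0$ in~\eqref{eq:nice} shows that $C\ge1$.

\subsection{The constants $C_u$ and $C_v$}
The constants in~\eqref{eq:UT} are specified at the end of the proof
of~\cite[Lem.~4.3]{UT}, by the inequalities
\begin{equation}\label{eq:constants}
\sum_{s=0}^\infty (N+s)^N\frac{C^2M^{2s}}{\lfloor s/N\rfloor!}\le C_u,
\qquad
\sum_{s=0}^\infty (N+s)^N\frac{R^{2s}}{s!}\le C_v .
\end{equation}
Both series converge because of the factorials. Their role in~\cite{UT} is to
bound the squared norms of the sequences
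\begin{equation}\label{eq:features}
u_i=\left(\frac{D^\mu f(\alpha_i,0)}{\sqrt{\mu!}}\right)_{\!\mu},
\qquad
v_j=\left(\frac{\beta_j^\mu}{\sqrt{\mu!}}\right)_{\!\mu}.
\end{equation}
That proof also writes $C_u$ and $C_v$ for these squared norms themselves. We
treat this second reading in Section~\ref{sec:sharp}, and do not need the
sequences~\eqref{eq:features} before then.

\section{Related work}

\subsection{Bounds for nice latent variable models}
The closest work is by Budzinskiy~\cite{B24}. For $R=1$, his Theorem~2.3
improves~\eqref{eq:UT} to
\begin{equation}\label{eq:Bud}
\left\lceil 9\log(3mn)\,C^2e^{N(1+M^2)}/\epsilon^2\right\rceil .
\end{equation}
This is the most direct earlier route that we know. It combines the Taylor
expansion with a rank bound for products of matrices due to Srebro and
Shraibman~\cite{SS}, which in turn rests on the Johnson--Lindenstrauss Lemma.

It is already known that truncation alone gives a rank independent of $m$ and
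$n$; see~\cite[Lem.~4.3]{UT} and~\cite[Ex.~1.2]{B24}. Both papers take the
degree from Stirling's formula. Budzinskiy also points out that $C_u$ and
$C_v$ are at least $N^N$, and he shows that his truncation bound is better
than~\eqref{eq:UT} when $R=1$, $N\ge2$ and $M<(N^2-e)/e^3$, with a wider range
for certain large $C$~\cite[Sec.~2]{B24}. What we add is the use of the
\emph{last failing degree}, which gives the comparison for all parameters in
one line. Similar counting, in the manner of Markov's inequality, is standard
in nonlinear approximation~\cite{DeVore}.

\subsection{Random sketches of inner products}
A matrix of inner products of bounded vectors has logarithmic $\epsilon$-rank.
This is derived from the Johnson--Lindenstrauss Lemma in~\cite{SS} and, for
positive semidefinite matrices, in~\cite{ALSV}. An argument through the
Hanson--Wright inequality is given in~\cite{B23}. Up to its numerical
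constants, Theorem~\ref{thm:sharp} follows from~\cite{SS}.

Our proof of that theorem uses a known estimator, which keeps only the sign of
one of two Gaussian projections. Its mean is computed in Rietz's approach to
Grothendieck's inequality~\cite{Rietz,AN}. It is used as a sketch by
Li~\cite{Li} and by Zandieh, Daliri and Han~\cite{ZDH}, the latter with an
analysis by Bernstein's inequality. We bound its tails by a one-line form of
the usual symmetrization argument. A finer analysis replaces our constant
$2\pi$ by $\pi$; see~\cite[Table~1]{Smola}.

\section{A Taylor polynomial is enough}

\begin{theorem}\label{thm:main}
Let $X\in\R^{m\times n}$ come from a nice latent variable model, let $C_u$ and
$C_v$ satisfy~\eqref{eq:constants}, and let $0<\epsilon<1$. Then
\[
\rank_{\epsilon\|f\|}(X)\le C_uC_v/\epsilon^2 .
\]
In particular, $\rank_{\epsilon\|f\|}(X)$ is at most the integer $r$
in~\eqref{eq:UT}.
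\end{theorem}

\begin{proof}
Put $\delta_s=C(\sqrt N MR)^s/s!$. Since $\delta_0=C>\epsilon$ and
$\delta_s\to0$, there is a $K\ge0$ with $\delta_{K+1}\le\epsilon<\delta_K$.
Define
\[
Y_{ij}=\sum_{|\mu|\le K}\frac{D^\mu f(\alpha_i,0)}{\mu!}\,\beta_j^\mu .
\]

\emph{The error.} Let $h(t)=f(\alpha_i,t\beta_j)$ for $0\le t\le1$. By the
chain rule and~\eqref{eq:nice}, we have $Y_{ij}=\sum_{s\le K}h^{(s)}(0)/s!$
and $|h^{(s)}(t)|\le CM^s\|\beta_j\|_1^s$. As $\|\beta_j\|_1\le\sqrt N R$,
Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|X_{ij}-Y_{ij}|\le\delta_{K+1},
\end{equation}
which is at most $\epsilon$.

\emph{The rank.} There are at most $d=(N+K)^N$ multi-indices with
$|\mu|\le K$, since their entries lie in $\{0,\dots,K\}$. Each contributes a
matrix of rank at most one to $Y$, so $\rank(Y)\le d$. If $|\mu|=K$, then some
entry of $\mu$ is at least $K/N$, so the multinomial theorem gives
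$N^K/K!=\sum_{|\mu|=K}1/\mu!\le d/\lfloor K/N\rfloor!$. Hence
\begin{equation}\label{eq:key}
\epsilon^2\rank(Y)\le d\,\delta_K^2
=\frac{N^KC^2M^{2K}}{K!}\cdot\frac{d\,R^{2K}}{K!}
\le\frac{d\,C^2M^{2K}}{\lfloor K/N\rfloor!}\cdot\frac{d\,R^{2K}}{K!}
\le C_uC_v ,
\end{equation}
because the last two fractions are the terms $s=K$ of the two series
in~\eqref{eq:constants}. Finally,
$C_uC_v/\epsilon^2\le(C_u+C_v)^2/\epsilon^2\le r$.
\end{proof}

\begin{remark}
The same line removes the logarithm from~\eqref{eq:Bud}. The number of
multi-indices with $|\mu|\le K$ is $\binom{N+K}{K}\le(N+1)^K$, so the first
two steps of~\eqref{eq:key} also hold with $d=(N+1)^K$. Applying
$x^K/K!\le e^x$ to each factor gives
\[
\rank_{\epsilon\|f\|}(X)\le C^2e^{NM^2+(N+1)R^2}/\epsilon^2 .
\]
For $R=1$ this is~\eqref{eq:Bud} with $9\log(3mn)$ replaced by $e$. Like the
earlier bounds, these grow rapidly with $N$.
\end{remark}

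\subsection{The smallest constants}\label{sec:sharp}
With $u_i$ and $v_j$ as in~\eqref{eq:features}, let $a=\max_i\|u_i\|^2$ and
$b=\max_j\|v_j\|^2$. Summing the exponential series in each coordinate shows
that $a\le C^2e^{NM^2}$ and $b\le e^{R^2}$, so both are finite.

\begin{theorem}\label{thm:sharp}
Let $X\in\R^{m\times n}$ come from a nice latent variable model, and let
$\epsilon>0$. Then $\rank_{\epsilon\|f\|}(X)\le r$ for every integer
$r>2\pi ab\log(2mn)/\epsilon^2$. In particular, the bound~\eqref{eq:UT} holds
for any $C_u\ge a$ and $C_v\ge b$.
\end{theorem}

The idea is to average random rank one matrices whose entries are Gaussian up
to sign. Since $\cosh$ is even, the signs play no part in the tail estimate.

\begin{proof}
The estimate~\eqref{eq:taylor} holds for every degree $K$, and letting
$K\to\infty$ gives $X_{ij}=\langle u_i,v_j\rangle$. We may assume $ab>0$, as
otherwise $X=0$. Let $g$ be a standard Gaussian vector in the
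finite-dimensional span of the $u_i$ and $v_j$, and define a matrix of rank at
most one by
\[
Z_{ij}=\sqrt{\pi/2}\;\langle g,u_i\rangle\cdot\|v_j\|\sign\langle g,v_j\rangle .
\]
Write $u_i=\lambda v_j+w$ with $w\perp v_j$. Then $\langle g,w\rangle$ has
mean zero and is independent of $\langle g,v_j\rangle$, while
$\E|\langle g,v_j\rangle|=\sqrt{2/\pi}\,\|v_j\|$. Thus
$\E Z_{ij}=\lambda\|v_j\|^2=X_{ij}$.

Moreover, $|Z_{ij}|$ is the absolute value of a centered Gaussian variable of
variance at most $\sigma^2=\pi ab/2$. Jensen's inequality and
$xy\le(\frac{x+y}{2})^2$ therefore give, for all real $t$,
\[
\E e^{t(Z_{ij}-X_{ij})}\le\E e^{tZ_{ij}}\;\E e^{-tZ_{ij}}
\le\big(\E\cosh(tZ_{ij})\big)^2\le e^{\sigma^2t^2}.
\]
Let $\bar Z$ be the average of $r$ independent copies of $Z$, so that
$\rank(\bar Z)\le r$. Markov's inequality with $t=\pm\epsilon/(2\sigma^2)$
yields
\[
\Pr\big(|\bar Z_{ij}-X_{ij}|>\epsilon\big)
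\le2e^{-r\epsilon^2/(4\sigma^2)}=2e^{-r\epsilon^2/(2\pi ab)}<\frac1{mn}.
\]
So some outcome of $\bar Z$ is within $\epsilon$ of $X$ in all $mn$ entries.

For the last claim, $(a+b)^2\ge4ab$ and $(m+n+1)^2\ge2mn$ show that the
integer in~\eqref{eq:UT} exceeds $64\,ab\log(2mn)/\epsilon^2$.
\end{proof}

\begin{remark}
In this version the logarithm cannot be dropped. Take $N=m=n\ge2$, $R=1$ and
$f(\alpha,\beta)=\alpha^T\beta$, and let $\alpha_i=\beta_i$ be the $i$th
coordinate vector. Then $X$ is the identity matrix, $a=1$ and $b=e$. Suppose
$Y$ has rank $k$ and is entrywise within $1/4$ of $X$. In the row space of $Y$
with the maximum norm, the open balls of radius $1/4$ about the $n$ rows are
disjoint and lie in the ball of radius $3/2$ about the origin. The standard
comparison of volumes gives $n\le6^k$. Sharper lower bounds are due to
Alon~\cite{Alon}.
\end{remark}

\subsection{Piecewise nice and symmetric models}
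The two extensions in~\cite{UT} need no new argument. For a symmetric model,
take $\beta_j=\alpha_j$ in either theorem.

In a piecewise nice model, the domain is partitioned into finitely many cells
$\mathcal A_\ell\times\mathcal B_\ell$, on each of which $f$ equals a nice
function $f_\ell$. Following~\cite{UT}, for each nonzero $f_\ell$ form the
sequences~\eqref{eq:features} of $f_\ell/\|f_\ell\|$ and multiply them by
$\|f_\ell\|^{1/2}$. Replace them by zero when $\alpha_i\notin\mathcal A_\ell$
or $\beta_j\notin\mathcal B_\ell$, respectively, and concatenate over $\ell$.
Each pair $(\alpha_i,\beta_j)$ lies in exactly one cell, so
$X_{ij}=\langle u_i,v_j\rangle$, and the squared norms of the blocks add up to
quantities bounded in terms of the model alone. The proof of
Theorem~\ref{thm:sharp} uses nothing else, so it gives~\eqref{eq:UT} with
these bounds as $C_u$ and $C_v$.

\section*{Conclusion}
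With the constants~\eqref{eq:constants}, the theorem of Udell and Townsend
follows from Taylor's theorem and a count of monomials, and it holds without
the factor $\log(m+n+1)$. That factor becomes necessary when the constants are
lowered to the squared norms $a$ and $b$. Even then, an average of rank one
matrices and a one-line moment estimate suffice.

\end{document}
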